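# How Often Does a Perfect Cooperative Equilibrium Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rong and Halpern introduced *perfect cooperative equilibrium* (PCE) to account for cooperation that Nash equilibrium (NE) does not predict. They showed that a PCE exists whenever one outcome is best for everyone, and that some games have none. We determine how far any existence theorem can go. Fix $n\ge2$ players, give each $m$ actions, and draw the payoffs independently from a bounded distribution whose density follows a power law at its upper endpoint, such as the uniform distribution. We prove that, as $m\to\infty$, a PCE exists with probability $(K+o(1))(\ln m/m)^{n-1}$. Only the explicit constant $K$ depends on the distribution. A PCE that is not a NE exists with the smaller probability $\Theta((\ln m/m)^{n+1-2/n})$, an order attained by games containing a Prisoner's Dilemma. Thus, in this model, when a PCE exists it is almost always a NE. We also determine how far PCE must be relaxed to restore existence, and show that the rarity of PCE fails for two players with Pareto-distributed payoffs.

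## 1 Introduction

A strategy profile in a 2-player game is a PCE if neither player could do better by adopting a strategy to which the other best responds (Rong and Halpern 2014). Consider the following game.

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | (8,8) | (0,9) |
| **Defect** | (9,0) | (1,1) |
| **Reward** | (5,9) | (0,0) |

Without the last row this is a Prisoner's Dilemma, and mutual cooperation is a PCE. The last row looks harmless, since it never gives the row player more than 5. But suppose that she plays Reward with probability $0.1$ and Defect otherwise. Then Cooperate is a best response, and she gets $8.6$. A little weight on one extra action has disqualified the cooperative outcome.

Large games offer many such extra actions, but they also offer many outcomes that are good for everyone. This raises two questions. First, how many games have a PCE? Rong and Halpern's sufficient condition, that some profile Pareto dominates all others, holds for a fraction $m^{-n(n-1)}$, by volume, of the $n$-player $m$-action games with payoffs in $[0,1]$. Could a better theorem cover a constant fraction? Second, how often does PCE predict something that NE does not?

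We answer both questions for fixed $n$ and growing $m$. The fraction of games with a PCE is asymptotic to a constant times $(\ln m/m)^{n-1}$. For two players the constant is about $20.60$. No sufficient condition can cover more. The fraction with a PCE that is not a NE has order $(\ln m/m)^{n+1-2/n}$, which is $(\ln m/m)^2$ for two players.

These orders are not peculiar to volume. They hold for independent, identically distributed bounded payoffs whenever the density follows a power law at the best payoff, whatever the power. This is somewhat surprising, because PCE depends on cardinal utilities, and the scale of every payoff that matters changes with the power.

The proofs require a precise estimate of what a player can obtain by deviations like the one above. With three or more players, the others may respond with any NE of the induced game, and we must control all of these, including the mixed ones. Since a PCE is rare, the estimate must also survive conditioning on rare events.

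Section 2 gives the model, and Section 3 gives the estimates. Section 4 treats PCE that are not NE, and Section 5 treats existence. Section 6 considers $\alpha$-PCE, and Section 7 discusses related work. The two main lemmas are proved in the appendices.

## 2 PCE in Random Games

There are $n\ge2$ players, each with actions $\{1,\dots,m\}$. Players randomize independently, and $U_i(s)$ is player $i$'s expected utility under the profile $s$. We write $s(a)$ for the probability of the pure profile $a$. Two pure profiles are *neighbors* if they differ in exactly one coordinate.

**Definition 2.1** (Rong and Halpern 2014). Call $s$ *$i$-led* if $s_{-i}$ is a NE of the game that $s_i$ induces among the other players, whom we call *followers*. Let $BU_i$ be the maximum of $U_i(s)$ over $i$-led profiles. A profile $s$ is an *$\alpha$-PCE* if $U_i(s)\ge BU_i+\alpha$ for all $i$. A *PCE* is a $0$-PCE, and a *M-PCE* is an $\alpha$-PCE for the largest possible $\alpha$.

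We work with *losses* $X_i(s)=1-U_i(s)$, and put $D_i=1-BU_i$. Thus $s$ is a PCE iff $X_i(s)\le D_i$ for all $i$.

**Definition 2.2.** In a *regular random game*, the losses $X_i(a)$ at pure profiles are independent. They have a common distribution $F$ on $[0,1]$, with a density asymptotic to $\lambda\beta x^{\beta-1}$ as $x\downarrow0$, for some $\lambda,\beta>0$.

This includes all beta and truncated normal distributions on $[0,1]$. The uniform distribution has $\lambda=\beta=1$. Except in Example 5.4, random games are regular, $n$ and $F$ are fixed, and $m\to\infty$. "Whp" means with probability $1-o(1)$. Implicit constants may depend on all fixed parameters.

Note that $F(x)=\Theta(x^\beta)$ on $[0,1]$. Let $\nu$ be the measure with $\nu[0,x]=\lambda x^\beta$ for $x\ge0$. If $X\sim F$ and $h\to0$, then on any bounded interval the law of $X/h$ has density $(1+o(1))h^\beta$ with respect to $\nu$, uniformly.

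Put $\ell=\ln m$ and
$$g=(\ell/m)^{1/\beta},\qquad \sigma=(m^{n-1}\ell)^{-1/(n\beta)},\qquad \delta=g\sigma,\qquad \tau=(m\ell^{2n})^{-1/\beta}.$$
Finally, let $p=m\delta^\beta=(\ell/m)^{1-1/n}$. We often use the relations
$$m^n\delta^\beta\sigma^{(n-1)\beta}=1,\qquad m\sigma^\beta=(m/\ell)^{1/n},\qquad \delta/\tau=\sigma\ell^{(2n+1)/\beta}\to0.\tag{1}$$

## 3 Estimating $BU_i$

Intuitively, player $i$ chooses a pure profile where her loss is of order $\delta$ and the followers' losses are of order $\sigma$. To keep the followers there, she spreads probability of order $\sigma$ over about $\ell$ extra actions, each with loss of order $g$. We now define the exact price of doing so.

For $X\sim F$, $t\ge0$ and $z>0$, let
$$\Lambda(t)=\ln \mathbb E e^{-tX},\qquad I(z)=\sup_{t\ge0}\,(-tz-\Lambda(t)).$$
The function $\varphi=-\Lambda'$ decreases from $\bar x=\mathbb EX$ to $0$. If $z\ge\bar x$, then $I(z)=0$. Otherwise $I(z)>0$, the supremum is attained where $\varphi(t)=z$, and $I'(z)=-t$. Since $\mathbb Ee^{-tX}\ge F(z)e^{-tz}$,
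$$I(z)\le\ln(1/F(z)).\tag{2}$$

Let $\psi=\nu\otimes F^{\otimes(n-1)}$, a measure on pairs $(c,y)\in\mathbb R_+\times[0,1]^{n-1}$. For nonzero $\mu\in\mathbb R_+^{n-1}$, write $|\mu|=\sum_j\mu_j$ and
$$\Phi(\mu)=\int I\Big(\frac{c+\mu\cdot y}{|\mu|}\Big)\,d\psi .$$
This function is homogeneous of degree $\beta$. On $|\mu|=1$ it is bounded above, by (2). It is also bounded away from zero there, as we see by integrating over the set where $c$ and all $y_j$ are at most $\bar x/4$. So $\mathcal M=\{\mu:\Phi(\mu)\le1/n\}$ is bounded and contains every sufficiently short nonzero $\mu\ge0$. For $d\in\mathbb R_+^{n-1}$, define
$$\kappa(d)=\sup_{\mu\in\mathcal M}\mu\cdot d,\qquad V=\nu^{\otimes n}\{(x,d):x+\kappa(d)\le1\}.$$
Then $\kappa$ is nondecreasing, Lipschitz, homogeneous of degree one, and of order $|d|$. In particular, $0<V<\infty$.

Let $B=\{1,2\}^n$. This is a small box of profiles on whose payoffs we will condition. Define
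$$W_i(a)=\frac{X_i(a)}{\delta}+\kappa\Big(\frac{X_{-i}(a)}{\sigma}\Big),\qquad W_i^*=\min_{a\notin B}W_i(a).$$
By (1), $\Pr(W_i(a)\le x)=(1+o(1))Vx^{n\beta}m^{-n}$. The probability that this event holds for two players at the same $a$ is $O(g^\beta m^{-n})=o(m^{-n})$. Different profiles are independent, so
$$\Pr(W_i^*>x_i\text{ for all }i)\to\exp\Big(-V\sum_ix_i^{n\beta}\Big).\tag{3}$$
The convergence is uniform over $x\in\mathbb R_+^n$, by monotonicity and continuity of the limit.

The next two lemmas are proved in the appendices.

**Lemma 3.1.** *There is a constant $T_0$ such that the following holds for large $m$, with $h_k=T_0k^{1/\beta}\delta$. For each $i$ and each integer $0\le k\le\ell^2$, we have $\Pr(D_i>h_k)\le2^{-k}$. This remains true conditional on arbitrary payoffs at up to three given profiles.*

If $s(B)>0$, let $s^B$ be $s$ conditioned on $B$. This is again a strategy profile.

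**Lemma 3.2.** *Fix $T,\varepsilon>0$, and condition on arbitrary payoffs in $B$. Whp, uniformly in those payoffs, the following hold for every $i$.*

*(a) If $W_i^*\le T$, then $D_i\le\delta(W_i^*+\varepsilon)$.*

*(b) If $s$ is $i$-led and $X_i(s)\le T\delta$, then either $X_i(s)\ge\delta(W_i^*-\varepsilon)$, or $s(B)>0$ and*
$$X_i(s)\ge X_i(s^B)+(1-s(B))\tau/4.\tag{4}$$

**Theorem 3.3.** *In a regular random game, the variables $(1-BU_i)/\delta$ converge jointly in distribution to independent variables with survival function $\exp(-Vx^{n\beta})$.*

*Proof.* For fixed $T$, whp all losses in $B$ exceed $T\delta$, which rules out (4). The $W_i^*$ are bounded in probability, so Lemma 3.2 gives $D_i/\delta-W_i^*\to0$ in probability. Now apply (3). ∎

## 4 PCE That Are Not NE

We first show that a PCE other than a NE requires several coincidences. In particular, it is not enough for one player to be tempted to deviate.

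Given $h>0$, put $H=8nh$. Call a pure profile $a$ *$h$-good* if $\sum_iX_i(a)\le H/2$. An *exception* at $a$ is a pair $(i,b)$, where $b$ is a neighbor of $a$ and $X_i(b)\le H$.

**Lemma 4.1.** *Suppose that all losses at pure profiles are distinct and nonnegative, and that $h\ge\max_iD_i$. Suppose also that there is at most one $h$-good profile, with at most one exception. If the game has a PCE, then that PCE is unique and is a strict pure NE.*

*Proof.* Let $s$ be a PCE. Its total loss is at most $nh$. By Markov's inequality, an $h$-good profile $a$ exists and $s(a)\ge3/4$.

First suppose that $a$ is a strict NE. Choose a player $j$ who is not the first component of an exception, and let $\omega=\sum_i(1-s_i(a_i))$. The neighbors of $a$ have probability at least $3\omega/4$, while $s(a)\ge1-\omega$. Hence
$$X_j(s)\ge X_j(a)+\omega(3H/4-H/2).$$
But $a$ is $j$-led, so $X_j(s)\le D_j\le X_j(a)$. Thus $\omega=0$ and $s=a$.

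Otherwise, the single exception $(i,b)$ is a deviation by player $i$ with $\Delta=X_i(a)-X_i(b)>0$. We derive a contradiction.

Let $y=\max_{j\ne i}X_j(b)>H$ and $w_0=H/(4y)<1/4$. Suppose that $i$ plays $b_i$ with probability $w_0$ and $a_i$ otherwise, while the followers play $a_{-i}$. Each follower loses at most $H/2+H/4$, and would lose more than $3H/4$ by deviating. So this profile is $i$-led, and
$$D_i\le X_i(a)-w_0\Delta.$$

Now let $w=s_i(b_i)$. Modify $s$ by moving all of each player's probability to her action in $a$, except for the probability $w$ that $i$ puts on $b_i$. Let $\omega'$ be the sum of the probabilities moved. Under $s$, the neighbors of $a$ other than $b$ have probability at least $3\omega'/4$. The affected outcomes have probability at most $\omega'$, and after the modification each costs $i$ at most $H/2$. So the modification does not increase $i$'s loss, and $X_i(s)\ge X_i(a)-w\Delta$.

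Since $s$ is a PCE, it follows that $w\ge w_0$. The follower $j$ attaining $y$ then has
$$X_j(s)\ge\tfrac34w_0y=3H/16>h,$$
a contradiction. ∎

**Theorem 4.2.** *A regular random game has a PCE that is not a NE with probability*
$$\Theta\big((\ln m/m)^{\,n+1-2/n}\big).$$
*Moreover, outside an event with probability of this order, the game either has no PCE, or has exactly one and it is a strict pure NE.*

*Proof.* The stated order is $p^{n+2}$.

*Upper bound.* Let $k\ge1$ be least such that $\max_iD_i\le h_k$. By Lemma 3.1, $k\le\ell^2$ except with probability at most $n2^{-\lfloor\ell^2\rfloor}$, which is negligible.

If the second assertion fails, Lemma 4.1 supplies a witness: either two $h_k$-good profiles, or one with two exceptions. For a given $k$, the expected number of witnesses is
$$O\big((kp)^{2n}+(kp)^{n+2}\big)=O(k^{2n}p^{n+2}).$$
Each witness involves at most three profiles. Conditional on their payoffs, $\max_iD_i>h_{k-1}$ has probability at most $n2^{-(k-1)}$. Summing over $k$ gives $O(p^{n+2})$.

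*Lower bound.* We place a Prisoner's Dilemma in $B$. Let $o=(1,\dots,1)$. Let $o^1$, $o^2$ and $o^{12}$ result from switching player 1, player 2, or both to action 2. For a small constant $\gamma>0$, condition on the following event:

- $X_i(o)\in[\delta,2\delta]$ for all $i$, while $X_1(o^1)<\delta$ and $X_2(o^2)<\delta$;
- every other loss in $B$ is at least $\gamma$;
- $X_2(o^1)\ge X_2(o^{12})+\gamma$ and $X_1(o^2)\ge X_1(o^{12})+\gamma$.

This event has probability $\Theta(\delta^{(n+2)\beta})$. With conditional probability bounded away from zero, all $W_i^*$ exceed 3 and the conclusions of Lemma 3.2 hold with $T=2$ and $\varepsilon=1$. We claim that $o$ is then a PCE.

If not, some $i$-led profile $s$ has $X_i(s)<X_i(o)$, and it must satisfy (4). This is impossible for $i\ge3$, since $o$ minimizes $X_i$ on $B$. By symmetry, take $i=1$. Put $q=1-s(B)$ and $w=s_1^B(2)$. Let $q'$ be the probability under $s^B$ that some follower plays 2. By (4),
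$$0>-2\delta w+(\gamma-2\delta)q'+q\tau/4 .$$
So $w>0$ and $q+q'=O(w\delta/\tau)=o(w)$. In particular, $s_2(1)>0$.

If player 1 uses $s_1^B$ and players $3,\dots,n$ play 1, then player 2 gains at least $\gamma w$ by switching from action 1 to action 2. Against $s_{-2}$ he therefore gains at least $\gamma w-2(q+q')>0$. So $s$ is not 1-led, which proves the claim.

Since $p\to0$, the following also hold whp under our conditioning: $o$ is the only pure profile with all losses at most $2\delta$, and action 2 is the only profitable pure deviation from $o$ for each of players 1 and 2.

There are $m^n(m-1)^2$ choices of a profile and two such deviations. For different choices, the events that the profile is a PCE with these uniqueness properties are disjoint. They are equally likely, by symmetry. Their union thus has probability $\Omega(m^{n+2}\delta^{(n+2)\beta})=\Omega(p^{n+2})$. ∎

## 5 The Probability That a PCE Exists

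**Theorem 5.1.** *A regular random game has a PCE with probability*
$$(K+o(1))\Big(\frac{\ln m}{m}\Big)^{n-1},\qquad\text{where}\quad K=\frac{\lambda^n\,\Gamma(1+1/n)^n}{V}.$$

*Proof.* Let $o=(1,\dots,1)$. Fix $T$, and condition on $X_i(o)=\delta x_i$ for all $i$, where $x\in[0,T]^n$. Whp, all other losses in $B$ exceed $T\delta$.

Apply Lemma 3.2. By part (a), if $o$ is a PCE, then $W_i^*\ge x_i-\varepsilon$ for all $i$. By part (b), if $W_i^*>x_i+\varepsilon$ for all $i$, then $o$ is a PCE. So by (3), the conditional probability that $o$ is a PCE tends to $\exp(-V\sum_ix_i^{n\beta})$, uniformly on $[0,T]^n$. Therefore
$$m^n\Pr\big(o\text{ is a PCE and }\max_iX_i(o)\le T\delta\big)=(1+o(1))\,p^n\Big(\int_0^Te^{-Vx^{n\beta}}d\nu\Big)^n.\tag{5}$$
Here $p^n=(\ell/m)^{n-1}$, and the last factor tends to $K$ as $T\to\infty$.

For the lower bound, require also that $o$ be the only pure profile with all losses at most $T\delta$. This has conditional probability $1-O(p^n)$, so (5) is unchanged. The corresponding events for the $m^n$ pure profiles are disjoint. Letting $T\to\infty$ gives the bound.

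For the upper bound, Theorem 4.2 shows that the probability of a PCE is at most $m^n\Pr(o\text{ is a PCE})+O(p^{n+2})$. Take $T\delta=h_{k_0}$. Split the part omitted from (5) according to the interval $(h_k,h_{k+1}]$ containing $\max_iX_i(o)$. By Lemma 3.1, that part contributes
$$O\Big(p^n\sum_{k\ge k_0}(k+1)^n2^{-k}\Big)+m^n2^{-\lfloor\ell^2\rfloor}.$$
Divide by $p^n$, let $m\to\infty$, and then let $k_0\to\infty$. ∎

Combining Theorems 4.2 and 5.1 gives the following.

**Corollary 5.2.** *Given that a regular random game has a PCE, the probability that it has one that is not a NE is $\Theta((\ln m/m)^{2-2/n})$.*

**Example 5.3.** *Two players with uniform payoffs.* Here $\varphi(t)=1/t-1/(e^t-1)$ and $\Phi(\mu)=\mu J$, where
$$J=\int_0^{1/2}zI(z)\,dz=\int_0^{1/2}\frac{z^2}{2}\,\varphi^{-1}(z)\,dz=\frac16\int_0^\infty\varphi(t)^3\,dt .$$
So $\kappa(d)=d/(2J)$ and $V=J$. Hence
$$K=\frac{3\pi}{2}\left(\int_0^\infty\Big(\frac1t-\frac1{e^t-1}\Big)^3dt\right)^{-1}\approx20.60.\qquad\square$$

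Some restriction on the distribution is necessary, as the next example shows.

**Example 5.4.** *Two players with heavy tails.* Suppose that the payoffs are independent, with $\Pr(U_i(a)>x)=x^{-\gamma}$ for $x\ge1$, where $\gamma>0$. We show that a PCE that is not a NE exists with probability at least
$$\big(10^\gamma(1+10^\gamma)\big)^{-2}-o(1).$$

Let $a$ maximize $U_1$, and let $a'$ maximize $U_2$. Let $E_2$ be the event that

- $U_2(a')$ is at least ten times every other entry of $U_2$; and
- the maximum of $U_2$ in row $a_1$ is at least ten times its maximum in column $a_2$.

Define $E_1$ symmetrically.

On $E_2$, column $a_2$ can be a best response only if row $a_1$ has probability at most $1/10$. So on $E_1\cap E_2$ we have $BU_1\le U_1(a)/5$, and likewise $BU_2\le U_2(a')/5$. If each player $i$ mixes equally between $a_i$ and $a_i'$, then each gets at least a quarter of her maximum payoff. This profile is a PCE. It is not a NE, since it gives each player more than $BU_i$.

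The first condition in $E_2$ has probability $10^{-\gamma}$, because the ratio of the two smallest values in a uniform sample is uniform. The second has limiting probability $1/(1+10^\gamma)$, the probability that one of two independent standard exponentials exceeds $10^\gamma$ times the other, in a specified order. The two conditions are asymptotically independent, since whp the two largest entries avoid the given row and column.

Finally, $E_1$ and $E_2$ are independent given $(a,a')$. Their conditional probabilities are the same for all pairs $(a,a')$ in distinct rows and columns, and such pairs occur whp. This gives the stated bound. □

## 6 $\alpha$-PCE

A M-PCE always exists (Rong and Halpern 2014). By Theorem 5.1, its $\alpha$ is negative whp. We now find the limiting distribution of this $\alpha$.

**Theorem 6.1.** *For fixed $t>0$, the probability that a regular random game has a $(-tm^{-1/\beta})$-PCE tends to $1-\exp(-\lambda^nt^{n\beta})$.*

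*Proof.* The stated limit is the limiting probability that some pure profile has all losses at most $tm^{-1/\beta}$. Such a profile is a $(-tm^{-1/\beta})$-PCE, since $D_i\ge0$.

Conversely, fix $\varepsilon>0$. Since $\delta=o(m^{-1/\beta})$, whp every $D_i$ is at most $\varepsilon m^{-1/\beta}$. Call a pure profile *low* if its total loss is at most $\ell m^{-1/\beta}$. The expected number of pairs of low profiles that share a coordinate is $O(\ell^{2n\beta}/m)$, so whp there are none.

Let $s$ be a $(-tm^{-1/\beta})$-PCE. By Markov's inequality, the low profiles have probability at least $1-\eta$ under $s$, where $\eta=O(1/\ell)$. Since their second coordinates are distinct,
$$1-\eta\le\sum_{a\text{ low}}s_1(a_1)s_2(a_2)\le\max_{a\text{ low}}s_1(a_1).$$
Their first coordinates are also distinct, so the maximizing $a$ has $s(a)\ge1-2\eta$. For large $m$, all losses at $a$ are therefore at most $(t+2\varepsilon)m^{-1/\beta}$. Let $\varepsilon\to0$. ∎

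## 7 Related Work

PCE and its variants are due to Rong and Halpern (2014). We know of no earlier estimate of how often a PCE exists. The corresponding question for pure NE is classical, and the probability tends to $1-1/e$ (Goldberg, Goldman, and Newman 1968; Dresher 1970). Alon, Rudov, and Yariv (2021) study the analogous question for dominance solvability.

The quantity $BU_i$ is the leader's optimistic value under commitment to mixed strategies (Conitzer and Sandholm 2006; von Stengel and Zamir 2010). The closest earlier work is that of Krever, Černý, Blanchard, and Kroer (2025), which we cite from memory. For two players with uniform payoffs, they obtain the order $\sqrt{\ln m}/m^{3/2}$ for the leader's loss, using strategies of logarithmic support. We claim no novelty for the two-player uniform case of Theorem 3.3. Our results on PCE require estimates that hold jointly for all leaders, allow mixed equilibria among several followers, cover every regular distribution, and survive conditioning. Bulinski, White, and Nguyen (2026) study the generic stability of optimal commitments, and Cosson and Massoulié (2026) study the value of random zero-sum games.

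The idea that the rate function $I$ governs membership in a random convex hull is due to Dyer, Füredi, and McDiarmid (1992); see also Gatzouras and Giannopoulos (2009) and Pafis (2023). Lemma B.1 is a one-sided version of this principle, which we prove in the form that we need. Step 2 of Appendix B adapts the standard count of Pareto-maximal points in a random sample (Barndorff-Nielsen and Sobel 1966).

Our theorems give no rates of convergence, and do not cover Gaussian or correlated payoffs.

## Appendix A: Proofs of Lemmas 3.1 and 3.2(a)

In both appendices, player 1 is the leader and $j$ ranges over the followers. The assumption on the density gives
$$\mathbb E\big(X^ke^{-tX}\big)=\Theta\big((1+t)^{-\beta-k}\big)\qquad(t\ge0;\ k=0,1,2).\tag{6}$$
Call a function $t(c,y)\ge0$ *admissible* if it is bounded, measurable, and zero for all sufficiently large $c$.

**Lemma A.1.** *For all $d\ge0$ and $\varepsilon>0$, there are $\theta>0$ and an admissible $t$ such that*
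$$\int ct\,d\psi<\theta(\kappa(d)+\varepsilon),\qquad \int(-y_jt-\Lambda(t))\,d\psi>\frac1n+\theta d_j\quad\text{for all }j.$$

*Proof.* Let $\mathcal D$ consist of the pairs $(u,v)$ such that, for some admissible $t$,
$$u>\int ct\,d\psi,\qquad v_j<\int(-y_jt-\Lambda(t))\,d\psi-\frac1n\quad\text{for all }j.$$
This set is nonempty and open. It is convex because $\Lambda$ is convex.

If the lemma fails, $\mathcal D$ misses the ray $\{\theta(\kappa(d)+\varepsilon,d):\theta>0\}$. By separation, there is $(\eta,\mu)\ne0$ such that
$$\mu\cdot v-\eta u\le\theta\big(\mu\cdot d-\eta(\kappa(d)+\varepsilon)\big)$$
for all $(u,v)\in\mathcal D$ and $\theta>0$. We may increase $u$ and decrease $v$ within $\mathcal D$, so $\eta\ge0$ and $\mu\ge0$. Letting $\theta\to\infty$ gives
$$\mu\cdot d\ge\eta(\kappa(d)+\varepsilon),$$
so $\mu\ne0$. Letting $\theta\to0$ gives, for every admissible $t$,
$$\int\Big(-\frac{\eta c+\mu\cdot y}{|\mu|}\,t-\Lambda(t)\Big)d\psi\le\frac1n.$$

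Let $t$ increase to the pointwise maximizer through admissible truncations. By concavity, the integrands are nonnegative and increasing. Hence
$$\int I\Big(\frac{\eta c+\mu\cdot y}{|\mu|}\Big)d\psi\le\frac1n.$$
If $\eta=0$, this integral is infinite, since $\nu$ has infinite mass. So $\eta>0$ and $\mu/\eta\in\mathcal M$. Then $\mu\cdot d\le\eta\kappa(d)$, a contradiction. ∎

Now restrict the leader to a set $R$ of $M$ actions, where $m/(2\ell^2)\le M\le m$. Put $g_M=(\ell/M)^{1/\beta}$ and $\delta_M=g_M\sigma$. Define $W^M$ as we defined $W_1$, with $\delta_M$ in place of $\delta$. As before,
$$\Pr(W^M(a)\le T)=(1+o(1))\frac{VT^{n\beta}}{Mm^{n-1}}.\tag{7}$$

**Lemma A.2.** *Fix $T,\varepsilon>0$. Whp, uniformly in $M$, the following holds for every $a$ with $a_1\in R$ and $W^M(a)\le T$. There is a strategy $s_1$ on $R$ such that $(s_1,a_{-1})$ is 1-led and*
$$X_1(s_1,a_{-1})\le\delta_M(W^M(a)+\varepsilon).$$

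*Proof.* By (7), the expected number of such $a$ is bounded. So it suffices to condition on the losses at one of them and show that the failure probability is uniformly $o(1)$.

The vector $d=X_{-1}(a)/\sigma$ lies in a bounded set. Round it up to a vector $d'$ from a fixed finite set, with $\kappa(d')\le\kappa(d)+\varepsilon/2$. Take $\theta$ and $t$ from Lemma A.1 for $d'$ and $\varepsilon/2$. For $r\in R\setminus\{a_1\}$, put
$$c_r=X_1(r,a_{-1})/g_M,\qquad y_r=X_{-1}(r,a_{-1}),\qquad t_r=t(c_r,y_r).$$

For any bounded measurable $f$ of bounded support, $\ell^{-1}\sum_rf(c_r,y_r)$ has mean $\int f\,d\psi+o(1)$ and variance $O(1/\ell)$. So whp
$$\sum_rc_rt_r\le\theta\ell(\kappa(d)+\varepsilon),\qquad \sum_r(y_{rj}t_r+\Lambda(t_r))\le-\ell\Big(\frac1n+\theta d_j\Big)\quad\text{for all }j.\tag{8}$$
Condition on values of $(c_r,y_r)$ that satisfy (8). Let $s_1$ be proportional to the weights $1$ on $a_1$ and $\sigma t_r/(\theta\ell)$ on $r$. The first inequality in (8) gives the required bound on the loss.

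Fix a follower $j$ and an action $b\ne a_j$. Let $Z_r$ be his loss when he plays $b$, the leader plays $r$, and everyone else follows $a$. These variables are still independent with law $F$. The deviation to $b$ is profitable iff
$$\frac{\theta\ell}{\sigma}Z_{a_1}+\sum_rt_rZ_r<\theta\ell d_j+\sum_rt_ry_{rj}.$$
By the exponential Markov inequality and (8), this has probability at most $m^{-1/n}e^{\Lambda(\theta\ell/\sigma)}$. By (6) and (1), this is $O(m^{-1/n}(\sigma/\ell)^\beta)=o(1/m)$. A union bound over $j$ and $b$ completes the proof. ∎

*Proof of Lemma 3.2(a).* Take $R=\{3,\dots,m\}$, so that Lemma A.2 uses no payoffs in $B$. The expected number of $a\notin B$ with $a_1\notin R$ and $W_1(a)\le T$ is $O(1/m)$. Also $\delta\le\delta_{m-2}=(1+o(1))\delta$. Apply Lemma A.2, with $\varepsilon/2$, to the profile attaining $W_1^*$. ∎

*Proof of Lemma 3.1.* The case $k=0$ is trivial. Otherwise, discard the leader's actions that occur in the conditioned profiles. From the rest, form $k$ disjoint sets of size $M=\lfloor(m-3)/k\rfloor\ge m/(2k)$. The corresponding restricted games are independent of each other and of the conditioning.

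Choose $T$ with $\exp(-VT^{n\beta})<1/4$. By (7) and Lemma A.2, each restricted game has, with probability at least $1/2$, a 1-led profile with loss at most $(T+1)\delta_M\le(T+1)(2k)^{1/\beta}\delta$. Such a profile is also 1-led in the whole game. Take $T_0=2^{1/\beta}(T+1)$. ∎

## Appendix B: Proof of Lemma 3.2(b)

**Lemma B.1.** *Fix $C,\gamma>0$. Suppose that $k\le C\ell$ and that $z_1,\dots,z_k>0$ satisfy $\sum_rI(z_r)\le(1-\gamma)\ell$. Let $Z_1,\dots,Z_{m'}$ be independent with law $F^{\otimes k}$, where $m'\ge m-3$. With probability $1-m^{-\Omega(1)}$, uniformly in $z$, some convex combination of the $Z_b$ is coordinatewise at most $z$.*

*Proof.* Let $F_t$ have density $e^{-tx-\Lambda(t)}$ with respect to $F$. Its mean is $\varphi(t)$. By (6), there is a constant $C_0$ such that, for all $t\ge0$,
$$t\varphi(t)\le C_0,\qquad t^2\,\mathbb E_{F_t}X^2\le C_0,\qquad \mathbb E_{F_t}X^2\le C_0\varphi(t)^2.$$
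Put $\eta=\gamma/(2CC_0)$ and $z'_r=\min(e^{-\eta}z_r,\bar x)$. Since $|zI'(z)|\le C_0$, we have $\sum_rI(z_r')\le(1-\gamma/2)\ell$.

Choose $t_r$ with $\varphi(t_r)=z_r'$. Let $Q=\bigotimes_rF_{t_r}$, and let $L$ be its density with respect to $F^{\otimes k}$. Under $Q$, the variable $\ln L$ has mean $\sum_rI(z'_r)$ and variance at most $C_0k$. Hence $Q(L\le m^{1-\gamma/4})=1-O(1/\ell)$.

Give $Z_b$ the weight $w_b=L(Z_b)$ if this is at most $m^{1-\gamma/4}$, and weight zero otherwise. Then
$$\mathbb Ew_b=1-o(1),\qquad \mathbb Ew_b^2\le m^{1-\gamma/4},$$
$$\mathbb E(w_bZ_{br})\le z_r',\qquad \mathbb E\big((w_bZ_{br})^2\big)\le C_0m^{1-\gamma/4}(z_r')^2.$$
By Chebyshev's inequality, except with probability $O(\ell m^{-\gamma/4})$, we have $\sum_bw_b\ge e^{-\eta/2}m'$ and $\sum_bw_bZ_{br}\le e^{\eta/2}m'z_r'$ for all $r$. Normalizing the weights gives the result. ∎

*Proof of Lemma 3.2(b).* All probabilities below are conditional on the payoffs in $B$. The events that we exclude do not depend on $s$, so the conclusion holds for all $s$ simultaneously.

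Let $s$ be 1-led with $X_1(s)\le T\delta$, and put $T'=(n+1)T$. When $a$ is drawn from $s$, the quantity $X_1(a)+\sum_iX_1(s_i,a_{-i})$ has mean $(n+1)X_1(s)$. So some $a$ in the support of $s$ satisfies
$$X_1(a)\le T'\delta,\qquad X_1(s_i,a_{-i})\le T'\delta\quad\text{for all }i.\tag{9}$$
For each follower $j$, the action $a_j$ is a best response to $s_{-j}$.

**Step 1: the case $a\in B$.** Since $mF(\tau)\to0$, whp every profile outside $B$ with a neighbor in $B$ has $X_1\ge\tau$.

Suppose that $a\in B$. By (9), each player puts probability at most $T'\delta/\tau=o(1)$ outside $\{1,2\}$. So $q=1-s(B)=o(1)$, and with probability at least $q/2$ exactly one player plays outside $\{1,2\}$. Hence
$$X_1(s)\ge(1-q)X_1(s^B)+q\tau/2.$$
This implies that $X_1(s^B)\le2T\delta\le\tau/4$, and (4) follows.

If $a\notin B$, then by (9) it has no neighbor in $B$. We consider only such profiles from now on.

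**Step 2: every neighbor of $a$ has $X_1\ge\tau$.** Let $\xi$ be the $2n$-th smallest value of $X_1$ among the neighbors of $a$. Put
$$S_i=\{a_i\}\cup\{r:X_1(r,a_{-i})<\xi\},$$
so that $|S_i|\le2n$.

We may assume that $\prod_iS_i$ misses $B$. To see this, fix $b\in B$. There are $O(m^k)$ profiles $a$ that differ from $b$ in exactly $k\ge2$ coordinates. Each has $X_1(a)\le T'\delta$ with probability $O(\delta^\beta)$. Independently, it has $b\in\prod_iS_i$ with probability $O(m^{-k})$, since its neighbors are exchangeable. The total is $O(\delta^\beta)=o(1)$.

Put $\rho=2nT'\delta/\xi$. By (9), $s_{-j}$ gives probability at most $\rho/2$ to the complement of $S_{-j}=\prod_{i\ne j}S_i$. It follows that
$$\text{no action }b\text{ has }X_j(b,v)<X_j(a_j,v)-\rho\text{ for all }v\in S_{-j}.\tag{10}$$
This is trivial if $\rho\ge1$. Otherwise, such a $b$ would improve on $a_j$ by more than $(1-\rho/2)\rho-\rho/2\ge0$.

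We now bound the probability of (10) for a fixed $a$, given the array $X_1$. Let $k=|S_{-j}|\le(2n)^{n-1}$, and let $Y_1,\dots,Y_k$ be independent with law $F$. Considering only $b\notin\{1,2,a_j\}$, we get the bound
$$\mathbb E\Big(1-\prod_{v=1}^kF(Y_v-\rho)\Big)^{m-3}.$$

The event that some $Y_v\le2\rho$ contributes $O(\rho^\beta)$. Outside it, $F(Y_v-\rho)\ge F(Y_v/2)=\Omega(F(Y_v))$. The variables $F(Y_v)$ are uniform, and a product of $k$ independent uniforms is at most $x$ with probability $x\sum_{u<k}(\ln(1/x))^u/u!$. Splitting at a large constant times $\ell/m$ shows that the remaining contribution is $O(\ell^k/m)$, which is $O(p)$. Thus (10) has conditional probability
$$O\Big(p\Big(1+\frac1{mF(\xi)}\Big)\Big).$$
Given $X_1$, these events are independent for different followers.

A union bound gives $\Pr(mF(\xi)\le x)\le(nx)^{2n}$. So $1+1/(mF(\xi))$ has a bounded moment of order $2n-2$. Also, some neighbor of $a$ has $X_1<\tau$ with probability $O(\ell^{-2n})$.

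Now count the profiles $a$ that have such a neighbor, have $X_1(a)\le T'\delta$, have $\prod_iS_i$ disjoint from $B$, and satisfy (10) for all $j$. By the Cauchy–Schwarz inequality, their expected number is
$$O\big(m^n\delta^\beta p^{n-1}\ell^{-n}\big)=O(1/\ell).$$
Whp there are none, which completes this step.

**Step 3: the followers' strategies are almost pure.** By Step 2 and (9),
$$1-s_i(a_i)\le T'\delta/\tau\quad\text{for all }i.\tag{11}$$
Whp, against every pure profile of the others, each follower has an action with loss at most $\sigma$. Indeed, the failure probability is at most $nm^n(1-F(\sigma))^{m-2}=o(1)$.

Put $\rho_1=\sigma\ell^{(2n+2)/\beta}$. By (11) and (1), every action $b$ in the support of $s_j$ satisfies
$$X_j(b,a_{-j})\le\sigma+2nT'\delta/\tau\le\rho_1.$$

Call a profile under consideration a *candidate* if $X_1\le T'\delta$ there and $X_j\le\rho_1$ for all $j$. We have shown that $a$ is a candidate. By (1), the expected number of candidates is $\ell^{O(1)}$. So we may assume for all candidates any property that fails with probability $m^{-\Omega(1)}$, given the losses at the candidate.

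One such property is that no $j$ and $b\ne a_j$ have both $X_j(b,a_{-j})\le\rho_1$ and $X_1(b,a_{-j})\le\ell g$. Its failure probability is $O(m\rho_1^\beta(\ell g)^\beta)=m^{-\Omega(1)}$. Together with (9), it gives
$$1-s_j(a_j)\le T'\delta/(\ell g)=T'\sigma/\ell\quad\text{for every follower }j.\tag{12}$$

**Step 4: the price of keeping the followers at $a$.** Fix a small $\eta>0$. Choose a finite set $\mathcal M_0$ of nonzero vectors with $\Phi(\mu)<1/n$, such that
$$\max_{\mu\in\mathcal M_0}\mu\cdot d\ge(1-\eta)\kappa(d)\quad\text{for all }d\ge0.$$
A sufficiently fine net of $\mathcal M$, shrunk slightly, will do.

Fix $\mu\in\mathcal M_0$ and a candidate $a$. For $r\ne a_1$, put
$$c_r=X_1(r,a_{-1})/g,\qquad y_r=X_{-1}(r,a_{-1}),\qquad z_r=\frac{c_r+\mu\cdot y_r}{|\mu|}.$$
Also put $z_{a_1}=\eta\sigma$ and $\gamma=(1/n-\Phi(\mu))/3$.

If $z_r<1$, then $c_r<|\mu|$. By a Chernoff bound, only $O(\ell)$ actions $r$ have $z_r<1$, except with probability $m^{-\Omega(1)}$. Moreover, for fixed $\theta\in(0,1)$,
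$$\mathbb E\exp\Big(\theta\sum_{r\ne a_1}I(z_r)\Big)\le\exp\Big((1+o(1))\,\ell\int\big(e^{\theta I((c+\mu\cdot y)/|\mu|)}-1\big)d\psi\Big).$$
By (2), the integral is finite, and it equals $\theta\Phi(\mu)+O(\theta^2)$ as $\theta\to0$. Taking $\theta$ small, we get $\sum_{r\ne a_1}I(z_r)\le(\Phi(\mu)+\gamma)\ell$, except with probability $m^{-\Omega(1)}$. By (2) again, $I(z_{a_1})\le(1-1/n+o(1))\ell$. Thus
$$\sum_rI(z_r)\le(1-\gamma)\ell.$$

Now fix a follower $j$, and keep the other followers at $a$. Each action $b\notin\{1,2,a_j\}$ gives $j$ a vector of losses indexed by the leader's actions. These vectors are independent of each other and of $z$. Apply Lemma B.1 to the coordinates with $z_r<1$. It gives a mixed strategy for $j$ whose loss against each $r$ is at most $z_r$; when $z_r\ge1$ this is automatic. By Step 3, we may assume this for all candidates, all $j$, and all $\mu\in\mathcal M_0$.

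Against $s_{-j}$, the action $a_j$ is at least as good as this mixed strategy. By (12), replacing the other followers' strategies by their actions in $a$ changes the comparison by $o(\sigma)$. Writing $d=X_{-1}(a)/\sigma$, we obtain
$$s_1(a_1)\,\sigma d_j+\sum_{r\ne a_1}s_1(r)y_{rj}\le2\eta\sigma+\sum_{r\ne a_1}s_1(r)z_r.$$
Multiply by $\mu_j$ and sum over $j$. Since $|\mu|z_r-\mu\cdot y_r=c_r$,
$$\sum_{r\ne a_1}s_1(r)c_r\ge\sigma\big(s_1(a_1)\,\mu\cdot d-2\eta|\mu|\big).$$

Finally, (11) gives
$$X_1(s)\ge(1-o(1))\Big(X_1(a)+g\sum_{r\ne a_1}s_1(r)c_r\Big).$$
Choose the best $\mu\in\mathcal M_0$, and recall that $g\sigma=\delta$ and that $\mathcal M$ is bounded. We get
$$X_1(s)/\delta\ge(1-2\eta)W_1(a)-O(\eta),$$
with an implicit constant that does not depend on $\eta$. Since $X_1(s)\le T\delta$, taking $\eta$ small enough yields
$$X_1(s)\ge\delta(W_1(a)-\varepsilon)\ge\delta(W_1^*-\varepsilon).\qquad∎$$
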